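\documentclass[11pt]{amsart}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage{hyperref, cite, enumitem}
\usepackage[paper=a4paper,left=3cm,right=3cm,top=3cm,bottom=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathcal C}
\newcommand{\A}{\mathcal A}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\myx}{\boldsymbol{x}}
\newcommand{\myy}{\boldsymbol{y}}
\newcommand{\myz}{\boldsymbol{z}}
\newcommand{\Irr}{\operatorname{Irr}}
\newcommand{\Prob}{\operatorname{Pr}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\leqthree}{{\leqslant\!3}}
\newcommand{\defeq}{\coloneqq}
\newcommand{\myqed}{\hfill$\blacktriangle$}

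\begin{document}

\title[Optimal codes for short tandem duplications]
{Exact Asymptotics of the Number of Non-Confusable Strings Under Tandem Duplications of Length at Most Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{94A24, 94B25, 94B50, 94B65, 05D40, 68R15.}
\keywords{Tandem duplication, DNA storage, zero-error code, irreducible string, subcube packing, hypergraph matching.}

\begin{abstract}
Let $I_q(n)$ be the number of $q$-ary strings of length $n$ that avoid the substrings $aa$, $abab$, and $abcabc$. The largest code of length $n$ correcting any number of tandem duplications of length $\leqthree$ is known to have the same exponential growth-rate as $I_q(n)$. We determine its cardinality up to a factor $1+o(1)$, for every fixed $q\geqslant3$. Over the ternary alphabet it is $(\theta+o(1))\,n\,I_3(n)$, where $\theta=0.2167\ldots$ is an explicit algebraic number, so the strings just mentioned fall short of the optimum by a factor linear in the block-length. For $q\geqslant4$ it is $(\kappa_q+O(n^{-3/2}))\,I_q(n)$, where the constant $\kappa_q$ is given by a geometrically convergent series with computable terms; in the quaternary case, $1.800<\kappa_4<1.807$. The proof rests on an exact reduction to a packing problem, and on the existence of almost perfect packings of a biased discrete cube by subcubes of equal probability.
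\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A tandem duplication copies a segment of a string and places the copy beside the original. Codes that withstand any number of such mutations were introduced by Jain, Farnoud, Schwartz, and Bruck \cite{jain}, with a view to storing data in the DNA of living organisms. For duplications of length $\leqthree$ they showed that the \emph{irreducible} strings, those with no repeat of length $\leqthree$, form such a code \cite[Thm~27]{jain}. Chee, Chrisnata, Kiah, and Nguyen \cite{chee} characterized confusability in this model, constructed larger codes, and computed the sizes of optimal ternary codes for lengths up to twenty. Kova\v{c}evi\'{c} \cite[Thm~4.2]{kov} then settled the zero-error capacity: if $\C_q^\star(n)$ is a largest code of length $n$ over $q\geqslant3$ symbols, and $I_q(n)$ is the number of irreducible strings of that length, then $|\C_q^\star(n)|=2^{o(n)}I_q(n)$. The counting argument in \cite{kov} loses a factor polynomial in $n$, and to our knowledge the order of magnitude of $|\C_q^\star(n)|$ has not been determined.

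We find both the order of magnitude and the leading constant. Our main result, Theorem~\ref{thm:main}, states that for duplications of length $\leqthree$, fixed $q$, and $n\to\infty$,
\begin{equation}
\label{eq:intro}
 \frac{|\C_q^\star(n)|}{I_q(n)}=
 \begin{cases}
  (\theta+o(1))\,n, & q=3,\\[2pt]
  \kappa_q+O(n^{-3/2}), & q\geqslant4 .
 \end{cases}
\end{equation}
Here $\theta=0.2167\ldots$ is an explicit algebraic number, and $\kappa_q$ is the sum of a series that can be evaluated to any precision. Thus, for $q\geqslant4$, the code from \cite{jain}, which serves as the benchmark for codes correcting additional types of errors \cite{tang}, is within a bounded number of bits of the optimum. For $q=3$, on the other hand, one can transmit $\log_2n+O(1)$ bits more than it does.

Two of our tools come from the works just cited. The description of confusability in Section~\ref{sec:conf} is a reformulation of the one in \cite{chee}, and the upper bounds in Section~\ref{sec:packing} start from the coin-tossing argument of \cite[Lem.~3.4]{kov}, which is also the argument behind Tuza's inequality for set pairs \cite{tuza}. The main new step is Proposition~\ref{thm:packing}, which shows that the coin-tossing bound is attained up to a factor $1+o(1)$ in the setting relevant here. Its proof is probabilistic and uses a theorem of Pippenger, Spencer, and Kahn \cite{pippenger,kahn}.

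\subsection{Model description}

Strings are formed over the alphabet $\A_q\defeq\{0,1,\ldots,q-1\}$, and $|\myx|$ stands for the length of $\myx$. A tandem duplication of length $|\bs w|$ is the operation
\[
 \bs u\,\bs w\,\bs v\ \longmapsto\ \bs u\,\bs w\,\bs w\,\bs v ,
\]
where $\bs w$ is nonempty, while $\bs u$ and $\bs v$ may be empty. The \emph{$(\leqthree)$-tandem-duplication channel} subjects its nonempty input $\myx$ to an arbitrary finite sequence of duplications, each of length $1$, $2$, or $3$. The possible outputs, $\myx$ itself included, are the \emph{descendants} of $\myx$, and they form the set $D^*(\myx)$. From now on, ``duplication'' means a tandem duplication of length $\leqthree$.

\subsection{Non-confusable strings and optimal codes}

We call $\myx$ and $\myy$ \emph{confusable} if $D^*(\myx)\cap D^*(\myy)\neq\emptyset$. A \emph{zero-error code} \cite{shannon} of length $n$ is a subset of $\A_q^n$ in which no two distinct strings are confusable, and $\C_q^\star(n)$ denotes one of maximum cardinality. The zero-error capacity is $\limsup_n\frac1n\log_2|\C_q^\star(n)|$.

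Throughout, $q\geqslant3$ is fixed, and the constants implied in asymptotic notation may depend on it.

\section{Duplication roots and irreducible strings}
\label{sec:roots}

A string is \emph{irreducible} if it has no substring $\bs w\bs w$ with $1\leqslant|\bs w|\leqslant3$. We write $\Irr_q(n)$ for the set of irreducible strings of length $n$, and $I_q(n)\defeq|\Irr_q(n)|$. By \cite[Thm~24]{jain}, every string $\myx$ descends from exactly one irreducible string, its \emph{root} $R(\myx)$. In particular, confusable strings have the same root.

It was shown in \cite[Prop.~2]{chee2} that, for $n\geqslant6$,
\[
 I_q(n)=(q-2)I_q(n-1)+(q-3)I_q(n-2)+(q-2)I_q(n-3).
\]
The characteristic polynomial
\begin{equation}
\label{eq:poly}
 x^3-(q-2)x^2-(q-3)x-(q-2)
\end{equation}
is negative at $q-2$ and positive at $q-1$, so it has a root $r_q\in(q-2,q-1)$. The other two roots have their sum in $(-1,0)$ and their product in $(\frac12,1)$, and are therefore complex conjugates of modulus less than $1$. Hence $I_q(n)=K_qr_q^n+o(1)$, where $K_q>0$ because all prefixes of $0102\,0102\cdots$ are irreducible. It follows that
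\begin{equation}
\label{eq:ratio}
 \frac{I_q(n-s)}{I_q(n)}=r_q^{-s}+O(r_q^{-n})\qquad\text{uniformly in }0\leqslant s<n .
\end{equation}

The number $r_3$ will appear in the analysis of all alphabets. We put
\[
 \rho\defeq r_3=1.46557\ldots,\qquad p\defeq1/\rho ,
\]
so that $p+p^3=1$, and we define
\begin{equation}
\label{eq:const}
 \mu\defeq p+3p^3=3-2p,\qquad \alpha\defeq\frac1{2+3p+4p^2}.
\end{equation}

We next single out the places in a string at which a duplication of three distinct symbols can matter. A \emph{run} is a maximal substring of equal symbols. A run of the symbol $b$ is a \emph{joint of type $abc$} if it is preceded by $a$, followed by $c$, and $a\neq c$. A joint is \emph{open} if its length is $1$, and \emph{closed} otherwise. List the joints of a string from left to right. A \emph{chain} is a maximal block of consecutive entries of this list in which each type is the left cyclic shift of the preceding one ($abc,\,bca,\,cab,\,abc,\ldots$). A chain is \emph{open} if it contains an open joint, and \emph{closed} otherwise. We write the number of joints in the $i$'th chain as
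\[
 t_i+3c_i,\qquad t_i\in\{1,2,3\},\quad c_i\geqslant0 .
\]

\begin{example}
\label{ex:chains}
The string $0\,1\,2\,0\,1\,2\,1\,1\,0\,1\,2$ has six joints. Grouped into chains, their types are
\[
 (012,\,120,\,201,\,012),\qquad(210),\qquad(012).
\]
Thus $(t_1,t_2,t_3)=(1,1,1)$ and $(c_1,c_2,c_3)=(1,0,0)$. Only the second chain is closed. The root of the string is $0\,1\,2\,1\,0\,1\,2$.
\myqed
\end{example}

In an irreducible string all joints are open and all $c_i$ are zero. Indeed, all runs have length $1$, and two consecutive joints of types $abc$ and $bca$ lie in a substring $a(bc)^ja$, where necessarily $j=1$. Four consecutive joints of a chain would therefore produce the substring $abcabc$.

For an irreducible $\myz$, let $\sigma(\myz)$ be the number of its chains that consist of a single joint. The following lemma describes the typical value of this quantity.

\begin{lemma}
\label{thm:typical}
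Let $\myz$ be uniformly distributed over $\Irr_q(m)$, and let $m\to\infty$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=0.9cm]
\item If $q=3$, then $\sigma(\myz)/m\to\alpha$ in probability.
\item If $q\geqslant4$, there is a $\gamma=\gamma(q)>0$ such that $\Prob\{\sigma(\myz)<\gamma m\}=O(e^{-\gamma m})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A ternary string with no two equal neighbors is determined by its first symbol and the $m-1$ signs $z_{i+1}-z_i\equiv\pm1\pmod3$. A substring $abab$ corresponds to three alternating signs, and a substring $abcabc$ to five equal signs. The string is therefore irreducible if and only if all runs of signs have length at most $4$, and all but the first and the last have length at least $2$. A run of $j\geqslant2$ signs yields $j-1$ joints. These form one chain, because neighboring runs of signs traverse the alphabet in opposite cyclic orders.

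Condition on the first symbol, the first sign, and the lengths of the first and the last run of signs. The lengths of the remaining runs are then a uniformly random composition of some $m'=m-O(1)$ into parts $2,3,4$, and $\sigma(\myz)$ is within $2$ of the number of parts equal to $2$.

Note that $p^2+p^3+p^4=1$, and let $Y_1,Y_2,\ldots$ be independent with $\Prob\{Y_i=j\}=p^j$ for $j=2,3,4$. Every composition of $m'$ is an initial segment of this sequence with the same probability $p^{m'}$. The uniform distribution is thus obtained by conditioning on the event that some partial sum equals $m'$. By the renewal theorem \cite[Ch.~XIII]{feller}, the probability of this event tends to $1/\Ex Y_1>0$. By the law of large numbers, the number of indices $i$ with $Y_i=2$ and $Y_1+\cdots+Y_i\leqslant m'$, divided by $m'$, tends in probability to $p^2/\Ex Y_1=\alpha$. Conditioning on events whose probabilities are bounded away from zero preserves this convergence.

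(b) Call a position \emph{fresh} if its symbol differs from the (at most) three symbols preceding it. No repeat of length $\leqthree$ ends at a fresh position. As $q\geqslant4$, every irreducible string can therefore be prolonged by fresh symbols, and it remains irreducible. The mirror image of this operation extends any irreducible string of length $j$ to an irreducible string of length $j+4$ that begins with four distinct symbols. By the symmetry of the alphabet, the number $L(j)$ of irreducible strings of length $j+4$ with a prescribed prefix of four distinct symbols satisfies $L(j)\geqslant q^{-4}I_q(j)$, where $I_q(0)=1$.

Let $\bs u$ be a possibly empty irreducible string with $j\defeq m-|\bs u|-5\geqslant0$, and append five fresh symbols to it. The result ends in four distinct symbols, which cannot all lie in one repeat of length $\leqthree$. It consequently has exactly $L(j)$ irreducible extensions to length $m$, whereas $\bs u$ has at most $q^5I_q(j)$. Hence, given any prefix of $\myz$ of length at most $m-5$, the next five positions are all fresh with probability at least $q^{-9}$.

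Five consecutive fresh symbols $a_1\cdots a_5$ contain joints at $a_2,a_3,a_4$, and the joint at $a_3$ is a chain by itself since $a_4\neq a_1$ and $a_5\neq a_2$. So $\sigma(\myz)$ stochastically dominates a binomial variable with parameters $\lfloor m/5\rfloor$ and $q^{-9}$, and the Chernoff bound completes the proof.
\end{proof}

\section{Confusability of strings in the $(\leqthree)$-tandem-duplication channel}
\label{sec:conf}

The aim of this section is an exact formula for $|\C_q^\star(n)|$ in terms of packings of boxes (Proposition~\ref{thm:exact}). Chains play the role of the ``regions'' of \cite{chee}, and Lemma~\ref{thm:conf} below is the confusability criterion of \cite[Sec.~III]{chee} in geometric form. We give a direct proof, starting with the effect of one duplication.

\begin{lemma}
\label{thm:step}
Let $\myx=\bs u\bs w\bs v$ and $\myy=\bs u\bs w\bs w\bs v$, where $1\leqslant|\bs w|\leqslant3$.
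\begin{enumerate}[label=\textup{(\roman*)},leftmargin=0.9cm]
\item If $\bs w$ contains at most two distinct symbols, then $\myx$ and $\myy$ have the same list of joint types. Closed joints stay closed, and at most one open joint becomes closed.
\item If $\bs w=abc$ with $a,b,c$ distinct, then its middle symbol is an open joint of $\myx$. In $\myy$, this joint is replaced by four open joints of types $abc,\,bca,\,cab,\,abc$, and all the other joints are unchanged.
\end{enumerate}
\end{lemma}

\begin{proof}
If all symbols of $\bs w$ are equal, the duplication only lengthens one run. Otherwise, the first and the last symbol of $\bs w$ lie in different runs of $\myx$. The former run and all runs to its left, as well as the latter run and all runs to its right, reappear in $\myy$ with the same lengths and the same neighboring symbols. Every other run of $\myx$ (resp.\ $\myy$) lies within $\bs w$ (resp.\ $\bs w\bs w$), together with both of its neighboring symbols. If $\bs w$ has two distinct symbols, no such run is a joint. If $\bs w=abc$, these runs are $b$ in $\myx$, and $b,c,a,b$ in $\myy$.
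\end{proof}

Duplications therefore preserve the number of chains, the numbers $t_i$, and the type of the first joint of every chain. They also preserve the first symbol, the last symbol, and the set of symbols of a string. All these data depend only on the root. What a duplication can do is to close an open chain, or to increase $c_i$ by one for an open chain, which then remains open.

We record this by associating with a string $\myx$ having $k$ chains the \emph{box}
\[
 B(\myx)\defeq B_1\times\cdots\times B_k,\qquad
 B_i\defeq\begin{cases}[c_i,\infty), & \text{if the $i$'th chain is open},\\ \{c_i\}, & \text{if it is closed},\end{cases}
\]
where $[c,\infty)\defeq\{c,c+1,\ldots\}$. For $k=0$ the box is a single point. By the preceding remarks,
\begin{equation}
\label{eq:nested}
 \myy\in D^*(\myx)\quad\Longrightarrow\quad B(\myy)\subseteq B(\myx).
\end{equation}

\begin{lemma}
\label{thm:conf}
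Two strings $\myx$ and $\myy$ are confusable if and only if $R(\myx)=R(\myy)$ and $B(\myx)\cap B(\myy)\neq\emptyset$.
\end{lemma}

\begin{proof}
Necessity follows from the uniqueness of roots and \eqref{eq:nested}. For sufficiency, take a point $(c_1,\ldots,c_k)$ of $B(\myx)\cap B(\myy)$. If the $i$'th chain of either string has fewer than $t_i+3c_i$ joints, it is open, and we can bring it to that size by Lemma~\ref{thm:step}(ii). We may thus assume that $\myx$ and $\myy$ have the same list of joint types. They also have the same first symbol, last symbol, and set of symbols. If this set is a singleton, the claim is obvious, so suppose it is not.

Cut the sequence of runs of each string into \emph{stretches}. A stretch starts at the first run or at a joint, ends at the next joint or at the last run, and includes both ends. Its runs alternate between two symbols. This pair of symbols, and the symbols with which the stretch begins and ends, are determined by the data that $\myx$ and $\myy$ have in common. (The set of symbols is needed only when there are no joints.) Hence the numbers of runs in corresponding stretches of $\myx$ and $\myy$ have the same parity.

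A duplication of length $2$ across the boundary of two runs, $a^ib^j\mapsto a^i\,b\,a\,b^j$, adds two runs to one stretch and does not affect the others. By such duplications we make the two sequences of run symbols identical. Duplications of length $1$ then equalize the lengths of the runs, producing a common descendant.
\end{proof}

It remains to see which boxes occur at a given length. Let $\myz$ be irreducible, with chains of sizes $t_1,\ldots,t_k$. A \emph{$\myz$-box} is a product $B=B_1\times\cdots\times B_k$ of sets of the form $[c,\infty)$ or $\{c\}$ with $c\geqslant0$. Its \emph{cost} is the sum of the costs of its factors, where the $i$'th factor costs
\begin{equation}
\label{eq:cost}
 3c\quad\text{if }B_i=[c,\infty),\qquad\qquad t_i+6c\quad\text{if }B_i=\{c\}.
\end{equation}
Let $P_{\myz}(s)$ be the largest number of pairwise disjoint $\myz$-boxes, each of cost at most $s$.

\begin{proposition}
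\label{thm:exact}
For all $q\geqslant3$ and $n\geqslant1$,
\begin{equation}
\label{eq:exact}
 |\C_q^\star(n)|=\sum_{s=0}^{n-1}\ \sum_{\myz\in\Irr_q(n-s)}P_{\myz}(s).
\end{equation}
\end{proposition}

\begin{proof}
In view of Lemma~\ref{thm:conf}, it is enough to show that a $\myz$-box $B$ is the box of some descendant of $\myz$ of length $n$ if and only if $|\myz|+\cost(B)\leqslant n$.

By Lemma~\ref{thm:step}, no duplication decreases the quantity
\[
 (\text{length})-(\text{number of joints})-(\text{number of closed joints}).
\]
For $\myz$ it equals $|\myz|-\sum_it_i$. A descendant $\myx$ has $\sum_i(t_i+3c_i)$ joints, and all joints in its closed chains are closed. Therefore,
\[
 |\myx|\geqslant|\myz|+\sum_i3c_i+\sum_{i\text{ closed}}(t_i+3c_i)=|\myz|+\cost(B(\myx)).
\]

Conversely, given $B$, apply Lemma~\ref{thm:step}(ii) to the $i$'th chain of $\myz$ exactly $c_i$ times, where $c_i\defeq\min B_i$. Then, for every singleton factor $B_i$, duplicate the symbol of each joint in the $i$'th chain once. The resulting string has box $B$ and length $|\myz|+\cost(B)$. Repeating its last symbol changes no joint, and yields every greater length.
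\end{proof}

\begin{example}
Let $q=3$ and $n=6$. There are $111$ irreducible strings of length at most $6$. The six strings $abc$ with distinct symbols have $P_{\myz}(3)=2$, from the boxes $\{0\}$ and $[1,\infty)$, and every other root contributes $1$ to \eqref{eq:exact}. This gives $|\C_3^\star(6)|=117$, in agreement with \cite[Ex.~4]{chee}.
\myqed
\end{example}

\section{Packings of subcubes}
\label{sec:packing}

We now estimate $P_{\myz}(s)$ by comparing it with a quantity that does not depend on the root. A \emph{pattern} of length $k$ is a string $\bs u\in\{1,3,*\}^k$. We identify it with the subcube of $\{1,3\}^k$ obtained by replacing the stars in all possible ways, and define its \emph{cost} $\|\bs u\|$ as the sum of its numerical entries. Two patterns are disjoint precisely when one has a $1$ at a position where the other has a $3$. Let $M_k(s)$ be the largest number of pairwise disjoint patterns of length $k$ and cost at most $s$, and let $M(s)\defeq\sup_kM_k(s)$.

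Give $\{1,3\}^k$ the product measure in which a coordinate equals $1$ with probability $p$ and $3$ with probability $p^3$. The mean of a coordinate is then $\mu$, and a pattern $\bs u$ has measure $p^{\|\bs u\|}$. As in \cite[Lem.~3.4]{kov}, summing the measures of disjoint patterns gives
\begin{equation}
\label{eq:kraft}
 M(s)\leqslant\rho^s .
\end{equation}
An extremal family has at most $s\rho^s$ numerical entries in total. Deleting or adding coordinates that hold only stars, we get
\begin{equation}
\label{eq:stable}
 M_k(s)=M(s)\qquad\text{for }k\geqslant s\rho^s .
\end{equation}
In particular, each $M(s)$ can be found by a finite search.

\begin{lemma}
\label{thm:compare}
Let $\myz$ be irreducible and $\sigma=\sigma(\myz)$. For every integer $s\geqslant0$,
\begin{equation}
\label{eq:sandwich}
 M_\sigma(s)\leqslant P_{\myz}(s)\leqslant M(s),
\end{equation}
and, for $0\leqslant\lambda\leqslant0.09$,
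\begin{equation}
\label{eq:tilt}
 P_{\myz}(s)\leqslant\rho^s\exp\!\Big(-\lambda(s-\mu\sigma)+\tfrac12\lambda^2\sigma\Big).
\end{equation}
\end{lemma}

\begin{proof}
To turn a pattern of length $\sigma$ into a $\myz$-box, translate its entries $1,3,*$ into the factors $\{0\},[1,\infty),[0,\infty)$ at the $\sigma$ chains with $t_i=1$, and use $[0,\infty)$ at all other chains. This preserves cost and disjointness.

In the other direction, take a finite family of $\myz$-boxes and a sufficiently large $L$. Replace each factor $[c,\infty)$ by $c$ threes, and each factor $\{c\}$ by $c$ threes followed by a one, filling up with stars to length $L$ in both cases. Costs do not increase, and disjoint factors become disjoint patterns. This proves \eqref{eq:sandwich}.

For \eqref{eq:tilt}, let $\zeta\defeq pe^\lambda$. Then $p\leqslant\zeta\leqslant\frac34$, so that $\zeta^2\leqslant1-\zeta^3\leqslant\zeta$. In the $i$'th coordinate, give the point $c\geqslant0$ the mass $(1-\zeta^3)\zeta^{3c}$, except that the point $0$ gets the mass $\zeta$ if $t_i=1$. The set $[c,\infty)$ has mass at least $\zeta^{3c}$. The set $\{c\}$ has mass at least $\zeta^{t_i+6c}$, since $t_i+6c\geqslant2+3c$ outside the exceptional case. The total mass of the coordinate is $\zeta+\zeta^3$ if $t_i=1$, and $1$ otherwise. In the product measure, every $\myz$-box of cost at most $s$ thus has mass at least $\zeta^s$, whence
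\[
 P_{\myz}(s)\,\zeta^s\leqslant(\zeta+\zeta^3)^\sigma .
\]
Finally, $\zeta+\zeta^3=pe^\lambda+p^3e^{3\lambda}\leqslant\exp(\lambda\mu+\lambda^2/2)$ by Hoeffding's lemma for a random variable with values in $[1,3]$ and mean $\mu$.
\end{proof}

The first few values of $M$ can be found by hand. Disjoint patterns are the same objects as weakly cross-intersecting set pairs, for which cyclic arrangements like the one below were used in \cite{kiraly}.

\begin{lemma}
\label{thm:small}
For $s=0,1,\ldots,6$, the values of $M(s)$ are $1,1,1,2,4,6,8$. Moreover, $M(s)\geqslant M(s-1)+M(s-3)$ for all $s\geqslant3$.
\end{lemma}

\begin{proof}
For the inequality, take extremal families for $s-1$ and $s-3$ of equal length, and prefix their patterns with $1$ and $3$, respectively.

A family of disjoint patterns has at most one member without a $3$, which settles $s\leqslant2$. Let $3\leqslant s\leqslant6$, and suppose that $j$ members have exactly one $3$. These threes are at distinct positions. Each pair of these members needs a $1$ of one opposite the $3$ of the other, and each of them has at most $s-3$ ones. Hence $\binom j2\leqslant j(s-3)$, that is, $j\leqslant2s-5$.

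For $s=3,4,5$ this gives $M(s)\leqslant2s-4$. Equality is attained in length $2s-5$ by the all-one pattern, together with the cyclic shifts of the pattern made of a $3$, then $s-3$ ones, then $s-3$ stars. For $s=6$, at most one member has two threes, and if a member without a $3$ is present, then $j\leqslant6$. So $M(6)\leqslant8=M(5)+M(3)$, and equality follows.
\end{proof}

\begin{example}
The root $0\,1\,2\,1\,0\,1\,2$ has three chains, each a single joint. The disjoint patterns $3\,1\,*$, $*\,3\,1$, $1*3$, and $1\,1\,1$, all of cost at most $4$, correspond to the following pairwise non-confusable strings of length $11$:
\[
 01201211012,\qquad01210210112,\qquad01121012012,\qquad01121101122 .
\]
The first of them is the string from Example~\ref{ex:chains}.
\myqed
\end{example}

The rest of this section is devoted to showing that \eqref{eq:kraft} is asymptotically tight. For this, almost the whole cube must be covered by disjoint patterns of cost \emph{exactly} $s$, because a pattern of lower cost has too large a measure. If one reads the coordinates of a point until their sum reaches a threshold, the threshold is exceeded by $0$, $1$, or $2$. We shall compensate for this overshoot in a separate block of coordinates. That block will be divided into classes, most of which can be almost covered by disjoint patterns of any one of three consecutive costs.

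We need the following theorem of Pippenger and Spencer \cite{pippenger}, in the form given by Kahn \cite{kahn}; see also \cite[Thm~2.4]{kang}. The \emph{degree} of a vertex of a hypergraph is the number of edges containing it, and the \emph{codegree} of two distinct vertices is the number of edges containing both.

\begin{theorem}[\cite{pippenger,kahn}]
\label{thm:nibble}
For every integer $h\geqslant2$ and every $\xi>0$ there is a $\delta>0$ with the following property. If a hypergraph has edges of size $h$, degrees at most $\Delta$, and codegrees at most $\delta\Delta$, then its edge set $E$ can be partitioned into at most $(1+\xi)\Delta$ families of pairwise disjoint edges. In particular, it has at least $|E|/((1+\xi)\Delta)$ pairwise disjoint edges.
\end{theorem}

Let $\beta_g(h)\defeq\binom ghp^{g+2h}$ be the probability that a point of $\{1,3\}^g$ has exactly $h$ threes.

\begin{lemma}
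\label{thm:classes}
For every $\eta\in(0,1)$ there exist positive integers $N$ and $d$, a set $J\subseteq\{0,\ldots,N\}$ with $\sum_{j\in J}\beta_N(j)\geqslant1-\eta$, and a random labeling $\chi:\{1,3\}^N\to\mathbb Z$, such that
\[
 \Ex\,\nu_{j,g}\geqslant(1-\eta)\,\beta_N(j)\qquad\text{for all }j\in J\text{ and }g\in\{d,d+1,d+2\}.
\]
Here $\nu_{j,g}$ is the largest total measure of a family of pairwise disjoint patterns of length $N$ and cost exactly $N+2j-g$, all of whose points have label $j$.
\end{lemma}

\begin{proof}
Fix $\xi>0$ with $(1+\xi)^{-3}>1-\eta$. Since $\beta_{g+1}(h)-\beta_g(h)=p^3\big(\beta_g(h-1)-\beta_g(h)\big)$ and $\beta_g$ is unimodal,
\[
 \sum_h|\beta_{g+1}(h)-\beta_g(h)|=2p^3\max_h\beta_g(h)\longrightarrow0\qquad(g\to\infty).
\]
We can therefore fix $d\geqslant1$ so that
\[
 Z\defeq\sum_{h=0}^{d+2}\ \max_{d\leqslant g\leqslant d+2}\beta_g(h)\leqslant1+\xi .
\]
Then $\varphi(h)\defeq Z^{-1}\max_{d\leqslant g\leqslant d+2}\beta_g(h)$ is a strictly positive probability distribution on $\{0,\ldots,d+2\}$. For each point $\bs u\in\{1,3\}^N$ independently, draw $h$ from $\varphi$ and set
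\[
 \chi(\bs u)\defeq(\text{number of threes in }\bs u)-h .
\]
Let $J\defeq\{j:|j-p^3N|\leqslant N^{2/3}\}$. By Chebyshev's inequality, $\sum_{j\in J}\beta_N(j)\to1$ as $N\to\infty$. In the estimates that follow, $d$ is fixed, $N\to\infty$, and the errors are uniform in $j\in J$.

Fix $j\in J$ and $g\in\{d,d+1,d+2\}$. A \emph{candidate} is a pattern with exactly $g$ stars and $j$ threes. There are $\binom Ng\binom{N-g}j$ candidates, each of cost $N+2j-g$. Call a candidate \emph{good} if all its points have label $j$. Exactly $\binom gh$ of its points have $j+h$ threes, so it is good with probability
\[
 \pi\defeq\prod_{h=0}^g\varphi(h)^{\binom gh},
\]
a positive constant independent of $N$ and $j$. Put $\Delta\defeq(1+\xi)Z\pi\binom Ng$.

We show that most good candidates contain no point lying in more than $\Delta$ good candidates. Fix a candidate $Q$ and a point $\bs u\in Q$ with $j+h$ threes, and condition on $Q$ being good. A candidate through $\bs u$ is determined by its set of star positions, which consists of $h$ positions where $\bs u$ has a $3$ and $g-h$ positions where it has a $1$. The number of candidates through $\bs u$ is therefore
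\[
 \binom{j+h}h\binom{N-j-h}{g-h}=\big(\beta_g(h)+o(1)\big)\binom Ng .
\]
Two of them whose star sets are disjoint have only the point $\bs u$ in common.

Only $O(N^{g-1})$ candidates through $\bs u$ share a star position with $Q$. Each of the others is good with conditional probability $\pi/\varphi(h)$, and for two of these with disjoint star sets the events of being good are conditionally independent. Since $\beta_g(h)/\varphi(h)\leqslant Z$, the number of good candidates through $\bs u$ has conditional mean at most $(Z\pi+o(1))\binom Ng$. Its conditional variance is $O(N^{2g-1})$, as only that many pairs of candidates contribute a nonzero covariance. By Chebyshev's inequality, this number exceeds $\Delta$ with conditional probability $O(1/N)$.

Now discard every good candidate that contains a point lying in more than $\Delta$ good candidates. By a union bound over the $2^g$ points of $Q$, the expected number of good candidates that remain is
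\[
 (1-o(1))\,\pi\binom Ng\binom{N-g}j .
\]
They form a hypergraph on $\{1,3\}^N$ with edges of size $2^g$ and degrees at most $\Delta$. A candidate containing two given distinct points has a star wherever they differ, so the codegrees are at most $\binom{N-1}{g-1}=O(\Delta/N)$. For large $N$, Theorem~\ref{thm:nibble} thus applies to every outcome of the labeling. As each candidate has measure $p^{N+2j-g}$, we obtain
\[
 \Ex\,\nu_{j,g}\geqslant\frac{1-o(1)}{(1+\xi)^2Z}\binom{N-g}jp^{N+2j-g}
 \geqslant\frac{1-o(1)}{(1+\xi)^3}\,\beta_{N-g}(j).
\]
Finally,
\[
 \frac{\beta_{N-g}(j)}{\beta_N(j)}=p^{-g}\prod_{i=0}^{g-1}\frac{N-j-i}{N-i}\longrightarrow1
\]
uniformly in $j\in J$, because $(N-j)/N\to1-p^3=p$. Every sufficiently large $N$ therefore has the required properties.
\end{proof}

\begin{proposition}
\label{thm:packing}
For every $\varepsilon\in(0,1)$ there is an $s_0$ such that
\[
 M_k(s)\geqslant(1-\varepsilon)\,\rho^s\qquad\text{whenever }s\geqslant s_0\text{ and }\mu k\geqslant(1+\varepsilon)s .
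\]
In particular, $M(s)/\rho^s\to1$ as $s\to\infty$.
\end{proposition}

\begin{proof}
Take $N,d,J,\chi$ from Lemma~\ref{thm:classes} with $\eta=\varepsilon/3$. For $j\in J$, let $\tau_j\defeq s-N-2j+d$. When $s$ is large, we have $\tau_j>0$ and $k>N$. Let $V_j$ consist of the strings over $\{1,3\}$ of length at most $k-N$ whose sum is at least $\tau_j$, while the sums of all proper prefixes are smaller than $\tau_j$. Fill these strings up with stars to length $k-N$.

The resulting patterns are pairwise disjoint, and their total measure is the probability that $k-N$ independent coordinates sum to at least $\tau_j$. Since $\mu(k-N)\geqslant(1+\varepsilon)s-\mu N$ and $\tau_j\leqslant s+d$, the law of large numbers gives an $s_0$, depending only on $\varepsilon$, such that
\[
 \sum_{\bs v\in V_j}p^{\|\bs v\|}\geqslant1-\eta\qquad\text{for all }s\geqslant s_0\text{ and }j\in J .
\]

Each $\bs v\in V_j$ has cost $\tau_j$, $\tau_j+1$, or $\tau_j+2$, so
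\[
 g(j,\bs v)\defeq\|\bs v\|+N+2j-s\in\{d,d+1,d+2\}.
\]
For every $j\in J$ and $\bs v\in V_j$, choose a family attaining $\nu_{j,g(j,\bs v)}$, and form the concatenation $\bs u\bs v$ for each of its members $\bs u$. These patterns have length $k$ and cost $N+2j-g(j,\bs v)+\|\bs v\|=s$.

They are also pairwise disjoint. For different $j$, the first $N$ coordinates of their points have different labels. For equal $j$ and different $\bs v$, the last $k-N$ coordinates separate them. For equal $j$ and $\bs v$, they come from one family of disjoint patterns. Their expected total measure is
\[
 \sum_{j\in J}\sum_{\bs v\in V_j}p^{\|\bs v\|}\,\Ex\,\nu_{j,g(j,\bs v)}\geqslant(1-\eta)^3\geqslant1-\varepsilon .
\]
Some outcome of $\chi$ gives at least this total measure. Each pattern has measure $\rho^{-s}$, so there are at least $(1-\varepsilon)\rho^s$ of them. The last assertion follows from this and \eqref{eq:kraft}.
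\end{proof}

\section{Size of optimal codes for the $(\leqthree)$-tandem-duplication channel}
\label{sec:main}

We can now evaluate the sum \eqref{eq:exact}. Shortening the root by $s$ symbols divides the number of available roots by about $r_q^s$, and allows up to $\rho^s$ codewords per root. For $q\geqslant4$ the first effect dominates, and the sum behaves like a convergent series. For $q=3$ the two effects cancel for as long as the root has enough chains, which is the source of the factor $n$.

\begin{theorem}
\label{thm:main}
Let $\C_q^\star(n)$ be an optimal zero-error code of length $n$ for the $(\leqthree)$-tandem-duplication channel with alphabet $\A_q$, and let $n\to\infty$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=0.9cm]
\item For $q=3$,
\[
 |\C_3^\star(n)|=(\theta+o(1))\,n\,I_3(n),\qquad
 \theta\defeq\frac{3\rho^2-2\rho}{5\rho^2+\rho+4}=0.2167\ldots,
\]
where $\rho$ is the real root of $x^3-x^2-1$.
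\item For every fixed $q\geqslant4$,
\[
 |\C_q^\star(n)|=\big(\kappa_q+O(n^{-3/2})\big)\,I_q(n),\qquad
 \kappa_q\defeq\sum_{s=0}^\infty\frac{M(s)}{r_q^s}\leqslant\frac{r_q}{r_q-\rho},
\]
where $r_q$ is the real root of \eqref{eq:poly} and $M(s)$ is the packing number defined in Section~\ref{sec:packing}.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{thm:exact},
\begin{equation}
\label{eq:w}
 \frac{|\C_q^\star(n)|}{I_q(n)}=\sum_{s=0}^{n-1}w_n(s),\qquad
 w_n(s)\defeq\frac{I_q(n-s)}{I_q(n)}\,\Ex\,P_{\myz}(s),
\end{equation}
where $\myz$ is uniformly distributed over $\Irr_q(n-s)$. From \eqref{eq:ratio}, \eqref{eq:kraft}, and \eqref{eq:sandwich} we have, uniformly in $0\leqslant s<n$,
\begin{equation}
\label{eq:dom}
 w_n(s)=O\big((\rho/r_q)^s\big).
\end{equation}

(a) Substituting \eqref{eq:const} shows that $\theta=\alpha\mu/(1+\alpha\mu)$. Fix $y\in(0,1)$ and let $s=\lfloor yn\rfloor$. By \eqref{eq:ratio},
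\[
 w_n(s)=(1+o(1))\,\Ex\big[\rho^{-s}P_{\myz}(s)\big],
\]
and the random variable in brackets lies in $[0,1]$. By Lemma~\ref{thm:typical}(a), $\mu\sigma(\myz)/n$ tends in probability to $\alpha\mu(1-y)$. This limit is greater than $y$ if $y<\theta$, and smaller than $y$ if $y>\theta$. We treat the two cases in turn.
\begin{itemize}[leftmargin=0.6cm]
\item Let $y<\theta$. For every sufficiently small $\varepsilon>0$, we have $\mu\sigma(\myz)\geqslant(1+\varepsilon)s$ with probability tending to $1$. On this event, and for large $n$, \eqref{eq:sandwich} and Proposition~\ref{thm:packing} give $\rho^{-s}P_{\myz}(s)\geqslant1-\varepsilon$. Hence $w_n(s)\to1$.
\item Let $y>\theta$. For some $\lambda\in(0,0.09]$, we have $s-\mu\sigma(\myz)\geqslant\lambda n$ with probability tending to $1$. On this event, \eqref{eq:tilt} and $\sigma(\myz)\leqslant n$ give $\rho^{-s}P_{\myz}(s)\leqslant e^{-\lambda^2n/2}$. Hence $w_n(s)\to0$.
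\end{itemize}
The terms $w_n(s)$ are uniformly bounded by \eqref{eq:dom}, so the bounded convergence theorem yields
\[
 \frac1n\sum_{s=0}^{n-1}w_n(s)=\int_0^1w_n(\lfloor yn\rfloor)\,dy\longrightarrow\theta .
\]

(b) We have $r_q>2.65>\rho^{5/2}$. Indeed, for $q=4$ the polynomial \eqref{eq:poly} is negative at $2.65$, and $r_q>3$ for $q\geqslant5$. The convergence of the series and the bound on $\kappa_q$ now follow from \eqref{eq:kraft}.

Take $\gamma$ from Lemma~\ref{thm:typical}(b), and let $S$ be the largest integer with $S\rho^S\leqslant\gamma n/2$. Then $S=O(\log n)$ and $\rho^{-S}=O(n^{-1}\log n)$. Let $n$ be large and $s\leqslant S$, so that $n-s\geqslant n/2$. With probability $1-O(e^{-\gamma n/2})$ we have $\sigma(\myz)\geqslant\gamma n/2\geqslant s\rho^s$, and then $P_{\myz}(s)=M(s)$ by \eqref{eq:stable} and \eqref{eq:sandwich}. Since $P_{\myz}(s)\leqslant M(s)\leqslant\rho^S=O(n)$ in any case, it follows from \eqref{eq:ratio} that
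\[
 \sum_{s=0}^S\big|w_n(s)-M(s)\,r_q^{-s}\big|
\]
is exponentially small in $n$. The terms with $s>S$, both in \eqref{eq:w} and in the series for $\kappa_q$, add up to
\[
 O\big((\rho/r_q)^S\big)=O\big((n^{-1}\log n)^{\omega}\big),\qquad\omega\defeq\frac{\log r_q}{\log\rho}-1>\frac32 .
\]
This is $O(n^{-3/2})$, and the proof is complete.
\end{proof}

\begin{example}
By Lemma~\ref{thm:small}, with $x=1/r_q$,
\[
 \kappa_q=1+x+x^2+2x^3+4x^4+6x^5+8x^6+\sum_{s\geqslant7}M(s)\,x^s .
\]
The recursive inequality of that lemma and \eqref{eq:kraft} bound the remainder:
\[
 \frac{x^7(12+6x+8x^2)}{1-x-x^3}\ \leqslant\ \sum_{s\geqslant7}M(s)\,x^s\ \leqslant\ \frac{(\rho x)^7}{1-\rho x}.
\]
For the DNA alphabet we have $r_4=2.658967\ldots$, and these bounds give
\[
 1.800<\kappa_4<1.807 .
\]
For comparison, the code of \cite{jain}, in which all irreducible strings of length at most $n$ are padded to length $n$, has $\big(\frac{r_q}{r_q-1}+o(1)\big)I_q(n)$ codewords. The constant here is $\sum_sx^s$, which equals $1.602\ldots$ for $q=4$ and is smaller than $\kappa_q$ for every $q\geqslant4$. That code is thus not asymptotically optimal in cardinality for any $q\geqslant3$.
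\myqed
\end{example}

\begin{remark}
The ternary codes that attain $\theta$ come from a probabilistic argument, but the factor $n$ can also be gained explicitly. For a root $\myz$ of length $n-s$, use as patterns all strings over $\{1,3\}$ of sum exactly $s$ and length at most $\sigma(\myz)$, filled up with stars. They are pairwise disjoint. If $s\to\infty$ and $\mu\sigma(\myz)\geqslant(1+\varepsilon)s$ for a fixed $\varepsilon>0$, their total measure tends to $1/\mu$, by the renewal theorem and the law of large numbers. The proof of Theorem~\ref{thm:main}(a) then shows that the resulting code has $(\theta/\mu+o(1))\,n\,I_3(n)$ codewords, which is about $61\%$ of the optimum.
\myqed
\end{remark}

\section{Conclusion}

For tandem duplications of length $\leqthree$ and every fixed alphabet with at least three symbols, we have determined the maximum number of pairwise non-confusable strings of length $n$ up to a factor $1+o(1)$. The ternary alphabet turns out to be exceptional. There, the growth-rate of the irreducible strings coincides with the growth-rate of the packing numbers $M(s)$, and an optimal code draws on roots of linearly many different lengths.

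We have not obtained a rate of convergence in the ternary case, nor a closed form for $\kappa_q$. It would also be of interest to have explicit ternary codes attaining the constant $\theta$. Longer duplications are not covered by our method, as Lemma~\ref{thm:step} and the uniqueness of roots both fail once duplications of length $4$ are allowed.

\begin{thebibliography}{99}

\bibitem{chee}
Y.~M. Chee, J.~Chrisnata, H.~M. Kiah, and T.~T. Nguyen, \emph{Deciding the confusability of words under tandem repeats in linear time}, ACM Trans. Algorithms \textbf{15} (2019), no.~3, 1--22. Numbering as in arXiv:1707.03956.

\bibitem{chee2}
Y.~M. Chee, J.~Chrisnata, H.~M. Kiah, and T.~T. Nguyen, \emph{Efficient encoding/decoding of irreducible words for codes correcting tandem duplications}, arXiv:1801.02310, 2018.

\bibitem{feller}
W.~Feller, \emph{An introduction to probability theory and its applications}, vol.~I, 3rd ed., Wiley, 1968.

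\bibitem{jain}
S.~Jain, F.~Farnoud, M.~Schwartz, and J.~Bruck, \emph{Duplication-correcting codes for data storage in the DNA of living organisms}, IEEE Trans. Inform. Theory \textbf{63} (2017), no.~8, 4996--5010.

\bibitem{kahn}
J.~Kahn, \emph{Asymptotically good list-colorings}, J. Combin. Theory Ser. A \textbf{73} (1996), 1--59.

\bibitem{kang}
D.~Y. Kang, T.~Kelly, D.~K\"uhn, A.~Methuku, and D.~Osthus, \emph{Graph and hypergraph colouring via nibble methods: A survey}, European Congress of Mathematics, EMS Press, 2023. Numbering as in arXiv:2106.13733.

\bibitem{kiraly}
Z.~Kir\'aly, Z.~L. Nagy, D.~P\'alv\"olgyi, and M.~Visontai, \emph{On families of weakly cross-intersecting set pairs}, Fund. Inform. \textbf{117} (2012), 189--198.

\bibitem{kov}
M.~Kova\v{c}evi\'{c}, \emph{On the maximum number of non-confusable strings evolving under short tandem duplications}, Probl. Inf. Transm. \textbf{58} (2022), no.~2, 111--121. Numbering as in arXiv:1911.06561.

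\bibitem{pippenger}
N.~Pippenger and J.~Spencer, \emph{Asymptotic behavior of the chromatic index for hypergraphs}, J. Combin. Theory Ser. A \textbf{51} (1989), 24--42.

\bibitem{shannon}
C.~E. Shannon, \emph{The zero error capacity of a noisy channel}, IRE Trans. Inform. Theory \textbf{2} (1956), no.~3, 8--19.

\bibitem{tang}
Y.~Tang, S.~Wang, H.~Lou, R.~Gabrys, and F.~Farnoud, \emph{Low-redundancy codes for correcting multiple short-duplication and edit errors}, arXiv:2208.02330, 2022.

\bibitem{tuza}
Zs.~Tuza, \emph{Inequalities for two set systems with prescribed intersections}, Graphs Combin. \textbf{3} (1987), 75--80.

\end{thebibliography}

\end{document}
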